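# Gaussian Equivalence and Code Dimension in Large Neural Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahnama Rad and Paninski argued that a large, weakly tuned neural population is asymptotically as informative as one observation of a Gaussian process. We determine exactly when this holds uniformly over decoding tasks with bounded payoff. We consider $n$ conditionally independent Poisson or sparse binary responses, with baseline means bounded above and away from zero, and with modulation uniformly of order $n^{-1/2}$. Equivalence holds if and only if the normalized mean responses lie within $o(1)$ of a subspace of dimension $o(n)$. Otherwise no Gaussian model with stimulus-independent covariance is equivalent to the population, although the Gaussian value of the Shannon information remains correct. The necessity comes from a lower bound valid for every such population. For power-law codes we find the best and worst possible convergence exponents. When identical neurons can be modulated independently, we compute the limiting loss exactly. In some of these populations, one task is won with probability above 0.99 from the Gaussian observation and below 0.01 from the spikes, and another task has the reverse outcome.

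## Introduction

Ideal observer analysis asks how well a task could be performed given the activity of a neural population. The question becomes much easier if the spikes can be replaced by a Gaussian observation. Rahnama Rad and Paninski [14] proposed such a replacement in an "intermediate" regime, where the number of neurons grows, their sensitivity shrinks, and the total information stays finite. They derived decoders and information formulas from it, and left the technical conditions unspecified. Since cortical codes can be very high-dimensional [16], it is natural to ask how far the replacement can be pushed.

The appropriate measure is Le Cam's deficiency, which controls all bounded decision problems at once. We mention only the closest work. Gaussian approximation in this sense is classical for finite-dimensional families and compact local parameter sets [10, 11]. For Hölder classes, where the total information diverges, equivalence holds above smoothness $1/2$ [13, 9]. It can fail at $1/2$ [4], and sharp rates are known for Poisson intensities of smoothness in $(1/2,1]$ [15]. These results rely on the structure of a particular parameter set. High-dimensional central limit theorems in Wasserstein distance [3, 6] provide useful couplings, but no necessary condition for equivalence. Finally, the Shannon information carried by many weak observations is known to be insensitive to the noise distribution [5].

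In this paper we give a necessary and sufficient condition that applies to arbitrary bounded tuning curves, with no smoothness or linearity assumption. To our knowledge this criterion, the lower bound behind it, and the exact limit in the last section are new.

## Equivalence in the intermediate regime: the width criterion

We observe responses $r_1,\dots,r_n$ that are independent given the stimulus. A fixed number of time bins is covered by letting $i$ range over neuron–bin pairs. Fix $B\ge5$. Each $r_i$ is either Poisson with baseline mean $\mu_i\in[1/B,B]$, or binary with baseline mean $\mu_i\in[1/B,1/5]$. Let $\sigma_i^{-2}$ be the baseline variance, and put
$$X_i=\sigma_i(r_i-\mu_i).$$
A stimulus moves the mean of $X$ from $0$ to a vector $h$, and we identify the stimulus with $h$. About the set $H$ of stimuli, which may depend on $n$, we assume only that
$$0\in H,\qquad |h_i|\le B/\sqrt n\quad\text{for all }h\in H\text{ and all }i.\tag{1}$$
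Throughout, $n$ is large in terms of $B$. Constants $c,C$ depend only on $B$ and on any subscript shown. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_j$ for $L^j$ norms. Expectations are taken at baseline unless stated otherwise.

We compare the spiking experiment $\mathcal P=(P_h)_{h\in H}$ with the Gaussian experiment $\mathcal G$, in which we observe $Z\sim Q_h=\mathcal N(h,I_n)$. In the notation of [14],
$$h_i=n^{-1/2}\ell_i(\theta)f'(b_i)\sqrt{dt/f(b_i)}+O(1/n).$$
Their Gaussian process is therefore the sufficient statistic $h'\mapsto\langle h',Z\rangle$ of $\mathcal G$, up to a change of $O(n^{-1/2})$ in the mean of $Z$.

Let $\kappa_i$ be the cumulant generating function of $X_i$, and define $\tilde h_i=h_i+O(h_i^2)$ by $\kappa_i'(\tilde h_i)=h_i$. The two log-likelihood ratios against baseline are
$$L_h=\langle\tilde h,X\rangle-\sum_i\kappa_i(\tilde h_i),\qquad L_h'=\langle h,Z\rangle-\tfrac12|h|^2 .$$
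Since $\kappa_i(t)=t^2/2+O(|t|^3)$ on bounded intervals,
$$\big\|L_h-\langle h,X\rangle+\tfrac12|h|^2\big\|_2\le Cn^{-1/2},\qquad \mathrm Ee^{\langle v,X\rangle}\le C_R\ \text{ for }|v|\le R.\tag{2}$$

The deficiency of $\mathcal P$ relative to $\mathcal G$ is
$$\delta(\mathcal P,\mathcal G)=\inf_{\mathsf K}\sup_{h\in H}\|\mathsf KP_h-Q_h\|_{\rm TV},$$
where $\mathsf K$ ranges over Markov kernels and total variation takes values in $[0,1]$. For any prior and any task with payoff in $[0,1]$, the best Gaussian observer beats the best spiking observer by at most $\delta(\mathcal P,\mathcal G)$. The deficiency of any other ordered pair of experiments is defined in the same way. Two sequences of experiments are *equivalent* if both deficiencies tend to zero.

The dimension of the code is described by its Kolmogorov widths,
$$w_k=\min_{\dim V=k}\ \sup_{h\in H}\operatorname{dist}(h,V).$$

**Theorem 1.** *In the model above, let $\delta$ be either $\delta(\mathcal P,\mathcal G)$ or $\delta(\mathcal G,\mathcal P)$. For $1\le k\le n$ and $0<\eta<1$,*
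$$\delta\le C\big(w_k+\sqrt{k/n}\big),\tag{3}$$
$$(\delta+n^{-1/2})^{1-\eta}\ge c_\eta\,(k/n)^4\,w_k.\tag{4}$$
*For a sequence of populations with $n\to\infty$ and $B$ fixed, the following are equivalent:*

1. *$\mathcal P$ and $\mathcal G$ are equivalent.*
2. *The smaller of their two deficiencies tends to zero.*
3. *$\mathcal P$ is equivalent to some Gaussian shift experiment $(\mathcal N(g_n(h),I))_{h\in H}$, where the maps $g_n:H\to\ell^2$ are arbitrary.*
4. *$w_{k_n}\to0$ for some $k_n=o(n)$.*

The proof occupies the next two sections. First we record that Shannon information cannot detect a failure of this condition. This is a standard universality argument (compare [5]).

**Proposition 1.** *For every prior on $H$, $\ |I(h:r)-I(h:Z)|\le Cn^{-1/2}$.*

*Proof.* Consider one response, of any of the three types, and any law of $h_i$ on $[-B/\sqrt n,B/\sqrt n]$, with mean $\bar h$. If $\bar P$ is the marginal law of the response, its information is
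$$\mathrm E\,\mathrm{KL}(P_{h_i}\|P_{\bar h})-\mathrm{KL}(\bar P\|P_{\bar h}).$$
The first term is $\frac12\operatorname{var}(h_i)+O(n^{-3/2})$. The linear term of $dP_{h_i}/dP_{\bar h}$ averages to zero, so $d\bar P/dP_{\bar h}=1+O(1/n)$ in $L^2$ and the second term is $O(n^{-2})$.

Now replace $r_i$ by $Z_i$, one index at a time. Apply this estimate to the conditional law of $h_i$ given the other observations. By the chain rule, each replacement changes the information by $O(n^{-3/2})$. ∎

**Example: Linear filters and orthogonal stimuli**

In the linear-filter and finite-basis models of [14], with bounded drive, $H$ lies within $O(n^{-1/2})$ of a subspace whose dimension $d$ is the number of stimulus features. Then (3) gives $\delta\le C\sqrt{d/n}$, however ill-conditioned the filters are.

In contrast, let $H$ consist of $0$ and the rows of an $n\times n$ Hadamard matrix divided by $\sqrt n$. For $N$ orthogonal vectors of length $\lambda$, averaging their squared distances from a subspace shows that
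$$w_k^2\ge\lambda^2(1-k/N).\tag{5}$$
So this population is equivalent to no Gaussian shift experiment, although its restriction to any $o(n)$ stimuli is.

## Equivalence in the intermediate regime: the upper bound

We prove a more precise form of (3), which we will need for the examples.

**Proposition 2.** *For every subspace $V$ of dimension $k\ge1$ there are weights $q_i\in[0,2]$, with $\sum_iq_i=2k$, such that both deficiencies are at most*
$$Cn^{-1/2}+C\sup_{h\in H}\Big[\operatorname{dist}(h,V)+\Big(\sum_iq_ih_i^2\Big)^{1/2}\Big].$$
*If $V$ is spanned by the indicators of disjoint blocks, we may take $q_i=2/m$ on each block of size $m$.*

By (1), this implies (3). The proof adds a little Gaussian noise to the projected response and then transports the result to a Gaussian. The transport step adapts the Stein-method argument of Bonis [3]. The noise is shaped by Lewis weights [12].

*Proof.* **Choice of noise.** Let the columns of $U\in\mathbb R^{n\times k}$ be an orthonormal basis of $V$, and let $u_i\in\mathbb R^k$ be the rows. The function
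$$A\mapsto\tfrac12\sum_i(u_i^TAu_i)^2-\log\det A$$
attains its minimum over positive definite matrices, because the sum is at least $(\operatorname{tr}A)^2/n$. Writing $S=A^{-1}$ at the minimum, we obtain
$$S=\sum_it_iu_iu_i^T,\qquad t_i=u_i^TS^{-1}u_i .$$
The matrix $(\sqrt{t_it_j}\,u_i^TS^{-1}u_j)_{ij}$ is an orthogonal projection of rank $k$ with diagonal entries $t_i^2$. Hence
$$t_i\le1,\qquad\sum_it_i^2=k,\qquad S\preceq I,\qquad US^{-1}U^T\preceq\operatorname{diag}(1/t_i).\tag{6}$$
In the last inequality we omit indices with $u_i=0$, which contribute nothing to the sums below.

Put $q_i=|u_i|^2+t_i^2$. For a block subspace the equations are solved by $t_i=m^{-1/2}$, giving $q_i=2/m$. For $x\in\mathbb R^k$, write
$$v=Ux,\qquad\varepsilon(x)^2=\sum_iq_iv_i^2 .$$
Since $Sx=\sum_it_iv_iu_i$, we have $|Sx|\le\varepsilon(x)$.

Let $W=U^TX$, and let $\xi\sim\mathcal N(0,I_k)$ be independent of $X$. For $0\le s\le1$ define
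$$Y_s=\sqrt{1-s}\,W+(S+sI)^{1/2}\xi .$$
Let $p_s$ be the density of $Y_s$, and put
$$\rho_s(y)=\mathrm E[W\mid Y_s=y]+\sqrt{1-s}\,\nabla\log p_s(y).$$

**A directional estimate.** We claim that, for all $x$ and all $s>0$,
$$\|\langle x,\rho_s(Y_s)\rangle\|_2\le\frac{C\varepsilon(x)}{\sqrt s},\qquad\|\langle x,\rho_0(Y_0)\rangle\|_2\le C|x|.\tag{7}$$

Put $\alpha_i=0$ for a Poisson response and $\alpha_i=\mu_i$ for a binary one. The baseline law of $r_i$ is reversible for the chain with birth rate $\lambda^+=\sigma_i^{-2}-\alpha_iX_i/\sigma_i$ and death rate $\lambda^-=\lambda^++X_i/\sigma_i$. Write $\phi_\pm$ for a function $\phi$ evaluated at $r_i\pm1$. Detailed balance gives
$$\mathrm E[X_i\phi]/\sigma_i=\mathrm E[\lambda^+(\phi_+-\phi)]=\mathrm E[\lambda^-(\phi-\phi_-)].$$
Averaging the two expressions,
$$\mathrm E[X_i\phi]=\frac{\mathrm E[\phi_+-\phi_-]}{2\sigma_i}+\frac12\mathrm E\big[X_i\big(\phi-\alpha_i\phi_+-(1-\alpha_i)\phi_-\big)\big].\tag{8}$$

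We apply this to $\phi(Y_s)$, with $\phi$ smooth and compactly supported. Adding a spike to $r_i$ has the same effect on $Y_s$ as shifting $\xi$ by
$$a_i=\sqrt{1-s}\,\sigma_i(S+sI)^{-1/2}u_i .$$
So $\phi_\pm$ may be replaced in (8) by $\phi\,\mathcal E_i^\pm$, where $\mathcal E_i^\pm=\exp(\pm\langle a_i,\xi\rangle-|a_i|^2/2)$. Gaussian integration by parts also gives
$$\mathrm E[\phi\,\langle a_i,\xi\rangle]=\sqrt{1-s}\,\sigma_i\,\mathrm E\langle u_i,\nabla\phi\rangle .$$
Multiply (8) by $v_i$ and sum, using $\sum_iv_iu_i=x$ and $\mathrm E\nabla\phi=-\mathrm E[\phi\nabla\log p_s]$. We find that $\langle x,\rho_s(Y_s)\rangle=\mathrm E[R\mid Y_s]$, where
$$R=\sum_i\frac{v_i}{\sigma_i}\Big(\frac{\mathcal E_i^+-\mathcal E_i^-}2-\langle a_i,\xi\rangle\Big)+\frac12\sum_iv_iX_i\big(1-\alpha_i\mathcal E_i^+-(1-\alpha_i)\mathcal E_i^-\big).$$

Let $\Gamma_{ij}=\langle a_i,a_j\rangle$. The $X_i$ are centered, mutually independent, and independent of $\xi$. Therefore
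$$\mathrm ER^2\le\sum_{i,j}\frac{v_iv_j}{\sigma_i\sigma_j}(\sinh\Gamma_{ij}-\Gamma_{ij})+\frac14\sum_iv_i^2(e^{\Gamma_{ii}}-1).$$
We have $\Gamma_{ii}\le C\min(t_i,|u_i|^2/s)\le C$. If $\Gamma\preceq\operatorname{diag}(\gamma_i)$, the Schur product theorem bounds the entrywise $m$-th power of $\Gamma$ by $\operatorname{diag}(\gamma_i\Gamma_{ii}^{m-1})$ in the semidefinite order. Expanding $\sinh$ then yields
$$\mathrm ER^2\le C\sum_iv_i^2(\gamma_i\Gamma_{ii}^2+\Gamma_{ii}).$$
The choice $\gamma_i=C/s$ gives the first bound in (7). The choice $\gamma_i=C/t_i$, allowed by (6), gives the second.

**Transport.** For $0<s<1$, differentiation gives
$$\frac d{ds}\mathrm E\phi(Y_s)=-\frac{\mathrm E\langle\rho_s(Y_s),\nabla\phi(Y_s)\rangle}{2\sqrt{1-s}} .$$
With $s=\sin^2\tau$, the laws of $Y_s$ thus solve the continuity equation on $0\le\tau\le\pi/2$, with velocity $-\sqrt s\,\rho_s$.

We use the superposition principle [2, Theorem 8.2.1]: a weakly continuous solution of the continuity equation, with velocity square-integrable in space and time, consists of the marginals of a random absolutely continuous path following that velocity. By (7) and Minkowski's inequality, the endpoints of this path couple $Y=Y_0$ with $Y'\sim\mathcal N(0,I+S)$ so that $\|\langle x,Y-Y'\rangle\|_2\le C\varepsilon(x)$ for every $x$.

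Put $Z_V=(I+S)^{-1/2}Y'$. Then $\|\langle x,Y'-Z_V\rangle\|_2\le|Sx|$, and so
$$\|\langle x,Y-Z_V\rangle\|_2\le C\varepsilon(x).\tag{9}$$
Complete $UZ_V$ to a standard Gaussian vector $Z$ by independent noise on $V^\perp$. We construct these variables so that $X\to Y\to Z$ is a Markov chain.

**The two kernels.** Sampling $Z$ given $X$ sends $P_h$ to the law with density $\mathrm E[e^{L_h}\mid Z]$ relative to $Q_0$, and similarly in reverse. It remains to bound
$$\big\|\mathrm E[e^{L_h}\mid Z]-e^{L'_h}\big\|_1\quad\text{and}\quad\big\|\mathrm E[e^{L'_h}\mid X]-e^{L_h}\big\|_1 .$$

Let $x=U^Th$ and $e(y)=\exp(\langle x,y\rangle-|x|^2/2)$. We use $|e^a-e^b|\le|a-b|(e^a+e^b)$ with Cauchy–Schwarz. By (2), replacing $e^{L_h}$ by $e(W)$ and $e^{L_h'}$ by $e(Z_V)$ costs $C(n^{-1/2}+|h-v|)$ in $L^1$. By (9), $\|e(Y)-e(Z_V)\|_1\le C\varepsilon(x)$. In view of the Markov property, it suffices to show that
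$$\|\mathrm E[e(Y)\mid X]-e(W)\|_1\le C\varepsilon(x),\qquad\|\mathrm E[e(W)\mid Y]-e(Y)\|_1\le C\varepsilon(x).$$

The variable $\zeta=\langle x,Y-W\rangle$ is centered Gaussian and independent of $X$, with variance $x^TSx\le B\varepsilon(x)$. The first bound follows from $\mathrm E[e(Y)\mid X]=e(W)e^{x^TSx/2}$.

For the second, write
$$\mathrm E[e(W)\mid Y]-e(Y)=e(Y)\,\mathrm E[e^{-\zeta}-1\mid Y].$$
We have $\|e^{-\zeta}-1+\zeta\|_2\le Cx^TSx$. Differentiating the Gaussian convolution gives $\mathrm E[\zeta\mid Y]=-\langle Sx,\nabla\log p_0(Y)\rangle$. By the definition of $\rho_0$ and the second bound in (7), this has $L^2$ norm at most $C|Sx|\le C\varepsilon(x)$. Cauchy–Schwarz gives the second bound.

Finally, $\varepsilon(x)\le(\sum_iq_ih_i^2)^{1/2}+\sqrt2\,|h-v|$, and $|h-v|=\operatorname{dist}(h,V)$. ∎

## Equivalence in the intermediate regime: the lower bound

We now turn to necessity. A small deficiency forces $X$ and $Z$ to agree along every direction in $H$ under a single coupling. However, no coupling can make them agree throughout a large subspace. We begin with the second fact.

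**Lemma 1.** *There is $c>0$ such that the following holds with $\gamma=c(k/n)^4$. For every coupling of the baseline $X$ with $Z\sim\mathcal N(0,I_n)$, every subspace of dimension at least $k$ contains a unit vector $v$ with*
$$\mathrm E\langle v,X-Z\rangle^2\ge2\gamma .$$

*Proof.* The projection $\Pi$ onto the subspace has a diagonal entry $\Pi_{ii}\ge k/n$. The unit vector $v=\Pi e_i/|\Pi e_i|$ has $v_i^2=\Pi_{ii}$. The fourth cumulant of $X_j$ is $1/\mu_j$ in the Poisson case and $1/(\mu_j(1-\mu_j))-6\ge1/4$ in the binary case. Thus
$$\mathrm E\langle v,X\rangle^4-\mathrm E\langle v,Z\rangle^4\ge B^{-1}(k/n)^2 .$$
Factoring the difference of fourth powers and using (2) bounds the left side by $C\|\langle v,X-Z\rangle\|_2$. ∎

The next lemma needs a kernel in one direction only.

**Lemma 2.** *Let $(P_h)$ and $(Q_h)$ be any two experiments, with log-likelihood ratios $L_h$ and $L_h'$ against $h=0$. Suppose that, for some kernel $\mathsf K$, all $h\in H$ and all $j\ge1$,*
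$$\mathrm Ee^{j|L_h|}+\mathrm Ee^{j|L'_h|}\le C_j,\qquad|\mathrm EL_h-\mathrm EL_h'|\le\bar\delta,\qquad\|\mathsf KP_h-Q_h\|_{\rm TV}\le\bar\delta .$$
*Then there is a coupling of $\omega\sim P_0$ and $\omega'\sim Q_0$ such that, for every $h$ and $0<\eta<1$, the difference $\Xi=L_h(\omega)-L_h'(\omega')$ satisfies*
$$\mathrm E\,\Xi^2\le C_\eta\bar\delta^{1-\eta},\qquad|\mathrm E[\zeta\,\Xi]|\le C_\eta\bar\delta^{1-\eta}.$$
*Here $\zeta$ is any function of $\omega'$ with $\|\zeta\|_j\le C_j$ for all $j$, and $C_\eta$ depends only on $\eta$ and the $C_j$.*

*Proof.* We may assume $\bar\delta\le1$. Call a quantity *small* if it is $O(\bar\delta^{1-\eta})$ for every $\eta\in(0,1)$, uniformly in $h$. Hölder's inequality gives
$$\mathrm E|FG|\le(\mathrm E|F|)^{1-\eta}\big(\mathrm E|F||G|^{1/\eta}\big)^\eta.\tag{10}$$
So if $\mathrm E|F|$ is small, and $F$ and $G$ have bounded moments of every order, then $\mathrm E|FG|$ is small.

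Draw $\omega''$ from $\mathsf K(\omega,\cdot)$. Since $0\in H$, maximal coupling provides $\omega'\sim Q_0$ with $\Pr(\omega'\ne\omega'')\le\bar\delta$. For $|\phi|\le1$,
$$\mathrm E\big[\phi(\omega')(e^{L_h}-e^{L'_h})\big]\le2\,\mathrm E\big[e^{L_h}1_{\omega'\ne\omega''}\big]+2\bar\delta .$$
Hence $F=\mathrm E[e^{L_h}-e^{L_h'}\mid\omega']$ has small $L^1$ norm. By (10),
$$\mathrm E[\zeta(e^\Xi-1)]=\mathrm E[\zeta e^{-L_h'}F]\quad\text{is small}.\tag{11}$$

Take $\zeta=1$ and use $|\mathrm E\,\Xi|\le\bar\delta$. This shows that the nonnegative variable $e^\Xi-1-\Xi$ has small mean. By (10), its product with $\zeta$ has small $L^1$ norm. Subtracting from (11) shows that $\mathrm E[\zeta\,\Xi]$ is small. Finally, $\Xi^2\le2e^{|\Xi|}(e^\Xi-1-\Xi)$, so (10) also shows that $\mathrm E\,\Xi^2$ is small. ∎

*Proof of (4).* Suppose first that $\delta=\delta(\mathcal P,\mathcal G)$. By (2), Lemma 2 applies with $\bar\delta=\delta+Cn^{-1/2}$, and $\Xi=\langle h,X-Z\rangle+O(n^{-1/2})$ in $L^2$. Put $M=I-\mathrm E[ZX^T]$. Taking $\zeta=\langle y,Z\rangle$ for all unit vectors $y$ gives
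$$|Mh|\le C_\eta\bar\delta^{1-\eta}\quad\text{for all }h\in H.$$
If $\delta=\delta(\mathcal G,\mathcal P)$, the same holds with $\zeta=\langle y,X\rangle$ and $M=I-\mathrm E[XZ^T]$. In both cases
$$v^TMv=\tfrac12\mathrm E\langle v,X-Z\rangle^2 .$$

Let $V$ be spanned by the right singular vectors of $M$ with singular value less than $\gamma$. Every unit $v\in V$ has $v^TMv<\gamma$, so Lemma 1 forces $\dim V<k$. Since $\gamma\operatorname{dist}(h,V)\le|Mh|$, we obtain (4). ∎

If all of $H$ is supported on $N$ coordinates, we can apply this argument to the corresponding $N\times N$ block of $M$. Then (4) holds with $(k/N)^4$ in place of $(k/n)^4$, for $k\le N$.

*Proof of the equivalences in Theorem 1.* By (3), statement 4 implies statement 1, which implies statements 2 and 3. By (4), statement 2 gives $w_{\lceil\alpha n\rceil}\to0$ for each $\alpha\in(0,1)$. A diagonal argument then gives statement 4.

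Assume statement 3, and translate $g=g_n$ so that $g(0)=0$. Let $\Phi$ be the standard normal distribution function. Equivalence preserves pairwise total variation distances up to $o(1)$, so
$$\|P_h-P_0\|_{\rm TV}=2\Phi(|g(h)|/2)-1+o(1)$$
uniformly in $h$. Applying (3) to $\{0,h\}$ gives the same formula with $|h|$ in place of $|g(h)|$. As $|h|\le B$, it follows that $|g(h)|-|h|\to0$ uniformly.

Lemma 2 therefore applies with $\bar\delta\to0$. It couples $X$ with a standard Gaussian sequence $Z'$ so that
$$\sup_h\|\langle h,X\rangle-\langle g(h),Z'\rangle\|_2\to0.$$
As in Gelbrich's bound [7], adjoin a vector $Z$ such that $(Z,Z')$ is jointly Gaussian with the same covariance as $(X,Z')$. The last display then also holds with $Z$ in place of $X$. Consequently $\sup_hh^T\Sigma h\to0$, where $\Sigma=\mathrm E(X-Z)(X-Z)^T$.

By Lemma 1, $\Sigma$ has fewer than $k$ eigenvalues below $2\gamma$. Hence $2\gamma w_k^2\le\sup_hh^T\Sigma h$. Taking $k=\lceil\alpha n\rceil$ gives statement 4 as before. ∎

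**Example: Power-law codes**

For slowly decaying widths, Theorem 1 determines both extremes of the convergence exponent. In this example, constants may also depend on $\beta$ and on the constants in the hypothesis.

**Corollary.** *Fix $0<\beta<1/2$, and suppose that $w_k\asymp k^{-\beta}$ for $1\le k\le cn$. Then each deficiency satisfies*
$$n^{-\beta-o(1)}\le\delta\le Cn^{-\beta/(2\beta+1)} .$$
*Each of the two exponents is attained by some sequence of such populations.*

*Proof.* For the bounds, use (4) with $k\asymp n$ and (3) with $k\asymp n^{1/(2\beta+1)}$.

To attain the exponent $\beta$, take disjoint groups of neurons indexed by $j=1,\dots,J$. Group $j$ consists of $2^j$ blocks, each of size
$$m_j=\big\lceil2^{J-j-2\beta j}+2^{2\beta(J-j)}\big\rceil .$$
Then $n=\sum_j2^jm_j\asymp2^J$. For each row of a Hadamard matrix of order $2^j$, repeat its entries across the blocks of group $j$, and scale the resulting vector to length $2^{-\beta j}$. Let $H$ consist of these vectors and $0$.

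All entries are at most $2^{-J/2}$ in absolute value, so (1) holds. The vectors are orthogonal. Spanning the longest ones bounds $w_k$ above, and (5) bounds it below, so $w_k\asymp k^{-\beta}$ for $k\le2^{J-1}$. Proposition 2, applied to the span of the block indicators, gives
$$\delta\le Cn^{-1/2}+C\max_j2^{-\beta j}m_j^{-1/2}\le Cn^{-\beta}.$$

To attain the other exponent, add $N=2^{\lfloor J/(2\beta+1)\rfloor}$ new neurons, together with $N$ Hadamard stimuli of length $N^{-\beta}$ supported on them. The new entries are of order $n^{-1/2}$, and the order of the widths is unchanged. Restricting to these stimuli and $0$ can only decrease a deficiency. The version of (4) for $N$ coordinates, with $k=N/2$, gives $\delta\ge n^{-\beta/(2\beta+1)-o(1)}$. ∎

If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the signal covariance under any prior, then $w_k^2\ge\sum_{j>k}\lambda_j$. Stringer et al. [16] report a spectral exponent near $1.04$ in visual cortex. As an illustration, any population in our model with $\lambda_j\ge cj^{-1.04}$ for $j\le n/2$ has both deficiencies at least $n^{-0.02-o(1)}$. Its Shannon information nevertheless differs from the Gaussian value by only $O(n^{-1/2})$.

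## Equivalence in the intermediate regime: exact limits and non-Poisson effects

Our last result gives the size of the loss when each neuron can be modulated separately. Fix $a>0$ and let
$$H=[-a/\sqrt n,\,a/\sqrt n]^n .$$
Consider two experiments $\mathcal F$ and $\mathcal F'$ on $H$. Each consists of $n$ identical Poisson, binary or Gaussian responses with a fixed baseline. Let $x$ and $x'$ be the quantile functions of their standardized baseline responses, and put
$$D=\sup\Big\{\int_0^1\psi\,(x'-x):\ \psi\text{ nondecreasing},\ \int_0^1\psi^2\le1\Big\}.$$
This is a dual form of the barycentric weak transport distance studied in [8, 1].

**Theorem 2.** *For these experiments,*
$$\lim_{n\to\infty}\delta(\mathcal F,\mathcal F')=2\Phi(aD/2)-1.$$

*Proof.* **Lower bound.** As in [4, 15], we compare Bayes payoffs under a product prior. Fix a continuous nondecreasing $\psi$ on $[0,1]$ with $\int\psi^2=1$. Let $h_i=as_i/\sqrt n$, with independent uniform signs $s_i$. The observer ranks the neurons by a permutation $\pi$, and wins if
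$$n^{-1/2}\sum_i\psi(\pi(i)/n)\,s_i>\tau .$$

Given the standardized responses $X_i$ of $\mathcal F$, the signs are independent. The exponential form of the likelihood shows that their means are $aX_i/\sqrt n+O(1/n)$ in $L^2$. By the Berry–Esseen theorem, the conditional probability of winning is
$$\Phi\Big(\frac an\sum_i\psi(\pi(i)/n)X_i-\tau\Big)+o_P(1),$$
uniformly in $\pi$. The sum is maximized by sorting the $X_i$.

Under the prior mixture, the $X_i$ are i.i.d., with bounded second moments and with law tending to the baseline law. Their empirical quantile function therefore tends to $x$ in $L^1$, in probability. So the optimal winning probability tends to $\Phi(a\int\psi x-\tau)$, and likewise for $\mathcal F'$.

Choose $\tau=\frac a2\int\psi(x+x')$. The limiting winning probabilities for $\mathcal F'$ and $\mathcal F$ are then
$$\Phi\Big(\frac a2\int\psi(x'-x)\Big)\quad\text{and}\quad\Phi\Big(-\frac a2\int\psi(x'-x)\Big).\tag{12}$$
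Their difference is a lower bound on $\liminf\delta(\mathcal F,\mathcal F')$. Continuous nondecreasing functions are $L^2$-dense among nondecreasing functions, so optimizing over $\psi$ gives the claimed bound.

**Upper bound.** In this part $X$ and $X'$ denote single standardized baseline responses. Let $\mathcal C\subset L^2(0,1)$ be the convex set of functions $m(u)=\mathrm E[X\mid\mathsf U=u]$, over all couplings of $X$ with a uniform variable $\mathsf U$.

We claim that $\operatorname{dist}(x',\mathcal C)\le D$. Otherwise, separation gives a unit vector $\psi\in L^2$ with $\int\psi(x'-m)>D$ for all $m\in\mathcal C$. Let $\psi^*$ be its increasing rearrangement. Coupling $X$ monotonically with $\psi(\mathsf U)$ gives an $m$ with $\int\psi m=\int\psi^*x$. Also $\int\psi x'\le\int\psi^*x'$. Hence $\int\psi^*(x'-x)>D$, a contradiction.

Set $X'=x'(\mathsf U)$. By Jensen's inequality, for each $D'>D$ there is a coupling in which $\bar m(X')=\mathrm E[X\mid X']$ satisfies $\|X'-\bar m(X')\|_2\le D'$. Apply the conditional law of $X'$ given $X$ independently to each neuron. Relative to the baseline of $\mathcal F'$, the output and the target have densities
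$$\prod_i\big(1+h_i\bar m(X_i')+e_i\big)\qquad\text{and}\qquad\prod_i\big(1+h_iX_i'+e_i'\big).$$
The remainders are centered, independent across $i$, and $O(1/n)$ in $L^2$.

Take any sequence of stimuli, and pass to a subsequence along which $|h|\to b\le a$. The logarithms of the two products are, up to $o_P(1)$,
$$\sum_ih_i\bar m(X_i')-\frac{b^2}2\mathrm E\bar m(X')^2\qquad\text{and}\qquad\sum_ih_iX_i'-\frac{b^2}2 .$$
By the Lindeberg theorem, the products converge jointly in law to the likelihood ratios of two standard Gaussian shifts in $\mathbb R^2$. The means of these shifts are at distance $b\|X'-\bar m(X')\|_2\le aD'$.

The products and their limits are nonnegative with mean one, so the products are uniformly integrable. The total variation distance between output and target therefore has a limit of at most $2\Phi(aD'/2)-1$. The sequence of stimuli was arbitrary, and we may let $D'\downarrow D$. ∎

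Taking $\psi=x'$ shows that
$$D\ge1-\int xx'=\tfrac12\int(x-x')^2 .$$
So both limiting deficiencies are positive whenever the standardized baseline laws differ. In particular, a binary neuron can represent a cell whose refractory period covers the whole bin. A population of such cells has asymptotically the same Shannon information as a Poisson population with matched $h$, as [14] predicts. Yet on this stimulus set each population outperforms the other at some task.

The gap can be nearly total. Compare Poisson responses of mean $\mu$ with Gaussian responses. As $\mu\to0$, the standardized Poisson quantile function tends to zero pointwise while staying bounded in $L^2$. Hence $\int xx'\to0$, and $D\ge1-o(1)$ in both directions.

Now fix $a=5$ and a sufficiently small $\mu$. Since $\Phi(2.5)>0.99$, formula (12) gives a ranking task that, for large $n$, the Gaussian observer wins with probability above $0.99$ and every spiking observer wins with probability below $0.01$. A different choice of $\psi$ and $\tau$ reverses these figures. Both tasks use the same prior, under which the Shannon information of either observation tends to $a^2/2$.

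Several questions remain. The corollary shows that the order of the widths does not determine the convergence rate of an individual code, and we do not know which finer quantity does. We also do not know whether $\eta$ can be removed from (4). Finally, our proofs use conditional independence and a fixed number of bins, so coupled networks and codes that exploit arbitrarily fine spike timing may require a different criterion.
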